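# Kernel-Structured Determinantal Point Processes Are Universal with a Bounded Number of Parameters per Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel-structured determinantal point process (KS-DPP) gives each item $d$ parameters and generates all interactions from a nonlinear kernel function. Experiments suggest that a small $d$ can match an unconstrained kernel matrix, but no approximation guarantee has been available. We prove that, for an explicit kernel function, every DPP with expected subset size $\kappa$ is within Kullback–Leibler divergence $\delta\kappa$ of a KS-DPP with $d\le\exp(\delta^{-O(1)})$. This bound depends neither on the number of items nor on $\kappa$. For fixed $\delta$, such a model can be learned from samples in polynomial time, with no assumption on the symmetric kernel that generated them. In contrast, low-rank-plus-diagonal models can require $\Omega(\kappa)$ parameters per item. The proof rests on a dimension-free stability theorem: DPPs with entrywise close kernels are close in Wasserstein distance.

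## 1 Introduction

Recommendation, retrieval and summarization all call for sets whose members differ from one another. Determinantal point processes (DPPs) are a standard probability model for such sets (Macchi, 1975; Kulesza and Taskar, 2012).

A DPP on $N$ items has of order $N^2$ parameters, so large applications use structured kernel matrices, most often of low-rank-plus-diagonal (LR+D) form. Kawashima and Hino (2026) proposed KS-DPPs, in which a nonlinear kernel function acts on learned latent features. In their experiments, $8$ parameters per item competed with LR+D of rank $1{,}024$, and $32$ parameters per item nearly matched the unconstrained model.

These observations could reflect a low intrinsic dimension of the datasets. They could also reflect a property of DPPs in general. This raises the question behind the trade-off between expressive power and scalability: how much likelihood must a model lose if it has only a bounded number of parameters per item?

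We show that, for a suitable kernel function and any target DPP, the loss per selected item can be made arbitrarily small. The paper makes three contributions.

- **Universality in Bounded Dimension:** Every DPP is within $\delta$ nats per selected item of a KS-DPP whose latent dimension depends only on $\delta$ (Theorem 2.1). The main tool is an entrywise stability theorem for DPPs (Theorem 3.1).
- **Learning without Assumptions on the Kernel:** For fixed $\delta$, a polynomial-time algorithm finds such a KS-DPP from samples. If computation is unrestricted, $O_\delta(\log N)$ observations per item, on average, suffice (Theorem 3.4).
- **Separation from Existing Models:** LR+D can require a rank proportional to the expected subset size. The plain Gaussian kernel with polynomially bounded qualities also requires a growing dimension, so the choice of kernel function matters (Theorem 4.1).

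### Related Work

Low-rank (Gartrell et al., 2017) and Kronecker (Mariet and Sra, 2016) models reduce the parameter count by assumption. A general guarantee comes from random projection (Magen and Zouzias, 2008; Gillenwater et al., 2012). It controls total variation, but it needs a dimension at least linear in the subset size. Anzai and Hino (2026) study a different approximation problem, in which unconstrained DPPs approximate other distributions.

Among learning methods, the moment algorithm of Urschel et al. (2017) recovers the kernel when its nonzero entries are bounded away from zero and its graph has a basis of short cycles. We borrow its idea of finding signs by linear algebra over $\mathbb F_2$, and we need neither assumption. Baraud (2026) obtains an assumption-free estimation rate of order $N\sqrt{\log M/M}$ from $M$ samples with a Bayes-like estimator. Grigorescu et al. (2022) prove that likelihood maximization is NP-hard on worst-case data. Their approximation algorithm returns a diagonal kernel, which can lose one nat per selected item. To our knowledge, no efficient algorithm was known to return a DPP with arbitrarily small loss per item for every target DPP.

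Our stability theorem is related to work of Lyons and Thom (2016), who approximate invariant DPPs in the $\bar d$-metric through monotone couplings. It is also related to Mészáros (2020), who proves convergence of the entropy per site under a tightness assumption, which makes the total squared mass of long-range entries negligible. We allow small entries to carry all of the off-diagonal mass.

The proof uses a localization process in the sense of Eldan (2013) and Chen and Eldan (2022). Propagating errors along such a process is an idea found in El Alaoui et al. (2022). Our concave program follows the spirit of weak regularity (Frieze and Kannan, 1999) and of its matrix version in Lee et al. (2015). The final sparsification uses weighted column sampling, as in Drineas and Mahoney (2005).

## 2 Universal Kernel-Structured DPP

### 2.1 Determinantal Point Processes

Let $\mathcal Y=\{1,\dots,N\}$. A *marginal kernel* is a real symmetric matrix with $0\preceq K\preceq I$. It defines the DPP $P_K$, under which a random subset $S$ satisfies $\Pr(T\subseteq S)=\det K[T]$. The expected subset size is $\kappa=\operatorname{tr}K$, and we assume $\kappa>0$. For $L\succeq0$ we write
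$$P^L(S)=\frac{\det L[S]}{\det(I+L)}.$$
This is the DPP with marginal kernel $\mathsf K(L)=L(I+L)^{-1}$.

We measure error by $\mathrm{KL}(P_K\|P^L)/\kappa$, the expected loss of test log-likelihood per selected item. To see why this is the natural scale, note that Hadamard's inequality gives $P_K(S)\le\det K[S]\le\prod_{i\in S}K_{ii}$. Hence the independent model satisfies
$$\mathrm{KL}(P_K\|P_{\operatorname{diag}K})\le-\sum_i(1-K_{ii})\log(1-K_{ii})\le\kappa .$$
Equality is approached when $S$ takes one uniform item from each of $\kappa$ large disjoint groups. An error of $\delta\kappa$ is therefore a fraction $\delta$ of the largest possible benefit of modeling repulsion.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $C_\delta$ depends only on $\delta$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\circ$ for the entrywise product. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

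### 2.2 Parameterization by Signed Mixtures

A KS-DPP (Kawashima and Hino, 2026) is a model $P^L$ with
$$L_{ij}=\varepsilon\,\mathbf 1\{i=j\}+q_iq_j\,k(x_i,x_j).\tag{1}$$
Here $q_i>0$ are qualities, $x_i\in\mathbb R^{d-1}$ are latent features, and $k$ is a normalized positive definite kernel with a random feature representation.

We let a latent feature $x=(w_1,\dots,w_m,t_1,\dots,t_m)\in\mathbb R^{2m}$ describe a nonzero signed measure with weights $w_a$ at positions $t_a$ on the line. Define
$$\tilde k_m(x,x')=\sum_{a,b=1}^m w_aw_b'\,e^{-(t_a-t_b')^2/2},\qquad k_m(x,x')=\frac{\tilde k_m(x,x')}{\sqrt{\tilde k_m(x,x)\,\tilde k_m(x',x')}}.$$
This is a signed version of the set kernel of Gärtner et al. (2002). It has the random features
$$\psi_\omega(x)=\tilde k_m(x,x)^{-1/2}\sum_a w_a(\cos\omega t_a,\ \sin\omega t_a)^\top,\qquad\omega\sim\mathcal N(0,1).$$
Thus $k_m$ defines a KS-DPP with $d=2m+1$ parameters per item.

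**Theorem 2.1 (Universality).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $m=\lceil\exp(\delta^{-C})\rceil$. For every $N$, every marginal kernel $K$ and every $0<\varepsilon\le\delta^C\kappa/N$, there are qualities and latent features such that (1) with $k=k_m$ satisfies*
$$\mathrm{KL}(P_K\|P^L)\le\delta\kappa .$$

The target may be dense or a projection, and its marginals may be arbitrarily uneven. The construction does not hide information in high-precision digits. Given $\varepsilon$ and the marginals, it uses $C_\delta\log(2N)$ bits per item.

## 3 Constructing and Learning KS-DPPs

### 3.1 Entrywise Stability

Fix weights $p\in(0,1]^N$ and put
$$D=\operatorname{diag}(p),\qquad V=\sum_ip_i,\qquad\widehat Z_{ij}=\frac{Z_{ij}}{\sqrt{p_ip_j}}$$
for any matrix $Z$. In all applications, $V$ is comparable to $\kappa$. Let $\mathcal K_p$ be the set of marginal kernels with $K_{ii}\le p_i$ for all $i$. Since $0\preceq K^2\preceq K$, each $K\in\mathcal K_p$ satisfies
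$$|\widehat K_{ij}|\le1,\qquad\sum_jp_j\widehat K_{ij}^2\le1.\tag{2}$$

We compare kernels using test matrices of bounded weighted degree. Define
$$\|Y\|_{\rm S}=\max\Big\{\max_{i,j}|\widehat Y_{ij}|,\ \max_i\sum_jp_j|\widehat Y_{ij}|,\ \max_j\sum_ip_i|\widehat Y_{ij}|\Big\}.$$
Let $\mathcal H$ consist of the matrices $\mu+Y$, where $\mu$ is diagonal with $\|\mu\|_{\rm op}\le1$ and $Y$ is symmetric with $\|Y\|_{\rm S}\le1$. For symmetric $Z$, set
$$\|Z\|_{\mathcal H}=\max_{H\in\mathcal H}\langle H,Z\rangle,\qquad\text{so that}\qquad\|Z\|_{\mathcal H}\le2V\max_{i,j}|\widehat Z_{ij}|.\tag{3}$$

Our learner will recover the signs of $K$ only along short cycles, so the theorem must tolerate sign errors on long ones. A *local sign change* is a pair $(\sigma,\tau)$, where $\sigma$ is a symmetric $\pm1$ matrix with unit diagonal, $\tau$ is a pseudometric on $\mathcal Y$ with values in $[0,1]$, and
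$$\sigma_{ij}=\sigma_{ia}\sigma_{aj}\quad\text{whenever}\quad\tau_{ia}+\tau_{aj}<1.\tag{4}$$
Theorem 2.1 needs only the trivial case $\sigma\equiv1$, $\tau\equiv0$.

Let $W_1(P,Q)$ be the least expected size of the symmetric difference over couplings of $P$ and $Q$. Equivalently, it is the maximum of $\mathbb E_Pf-\mathbb E_Qf$ over functions $f$ that are $1$-Lipschitz in Hamming distance.

**Theorem 3.1 (Stability).** *Let $K\in\mathcal K_p$, let $X$ be any marginal kernel, let $(\sigma,\tau)$ be a local sign change, and let $\eta\in(0,1]$. If*
$$\|\sigma\circ K-X\|_{\mathcal H}\le\eta V\qquad\text{and}\qquad\sum_{i,j}p_ip_j(\tau_{ij}\widehat K_{ij})^4\le\eta V,$$
*then $W_1(P_K,P_X)\le C\eta^cV$.*

For example, a random projection of rank $N/2$ is at trace distance $N/2$ from $I/2$. With high probability, the two DPPs are nevertheless at distance $O(N^{1-c})$.

The next lemma converts $W_1$ into likelihood.

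**Lemma 3.2.** *Let $K\in\mathcal K_p$ and $a\in(0,1/2]$. If $L\succeq aD$ and $L_{ii}\le p_i/a$ for all $i$, then*
$$\mathrm{KL}(P_K\|P^L)\le3aV+\log(2/a^2)\,W_1(P_K,P^L).$$

### 3.2 A Concave Surrogate

By Theorem 3.1, only the large entries of $\widehat K$ need to be reproduced. Deleting the others can violate $0\preceq K\preceq I$, however. We obtain a valid kernel from a concave program. With $x_+=\max(x,0)$, put
$$\varphi(x)=\frac{x_+^4}{1+x_+^4},\qquad\Omega(x)=\int_0^x\varphi(s)\,ds,\qquad\Psi_A(H)=\langle H,A\rangle-\operatorname{tr}\Omega(H).$$
The gradient of $\Psi_A$ is $A-\varphi(H)=A-\mathsf K(H_+^4)$.

For a marginal kernel $K$, this objective is bounded. Let $h_k$ be the eigenvalues of a symmetric $H$, and let $y_k\in[0,1]$ be the diagonal entries of $K$ in an eigenbasis of $H$. Since $\Omega\ge0$ and $x-\Omega(x)\le\int_0^\infty(1+s^4)^{-1}ds<2$,
$$\Psi_K(H)=\sum_k\big(h_ky_k-\Omega(h_k)\big)\le\sum_ky_k\big(h_k-\Omega(h_k)\big)\le2\kappa.\tag{5}$$
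Maximizing over a large multiple of $\mathcal H$ therefore forces the gradient to be small in $\|\cdot\|_{\mathcal H}$. We then approximate $H_+^2$ by a matrix with sparse rows, and these rows become the latent features.

**Proposition 3.3.** *Fix an absolute constant $C_0$, and let $\lambda$ be an integer larger than a suitable absolute constant. Let $0<\varepsilon\le\min_ip_i/(2\lambda)$. There is a family $\mathcal F$ of matrices of the form (1) with $k=k_m$ and $m\le\exp(C\lambda^6)$, depending only on $(p,\lambda,\varepsilon)$, with the following properties.*

1. *$\log|\mathcal F|\le C_\lambda N\log(2N)$, and each $L\in\mathcal F$ satisfies $L\succeq\lambda^{-7}D$ and $L_{ii}\le\lambda^7p_i$.*
2. *Suppose $A$ is symmetric, $A_{ii}\le p_i$ for all $i$, and $\max_{H\in\lambda\mathcal H}\Psi_A(H)\le C_0V$. Then a randomized algorithm running in time $C_\lambda\operatorname{poly}(N,1/V)$ finds, with probability at least $0.9$, a matrix $L\in\mathcal F$ with*
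$$\|A-\mathsf K(L)\|_{\mathcal H}\le C\lambda^{-1/2}V.$$

Running times count arithmetic operations and treat linear programming and symmetric eigendecomposition as polynomial-time subroutines.

*Proof of Theorem 2.1.* Take $p_i=\max(K_{ii},\kappa/N)$, so that $\kappa\le V\le2\kappa$. By (5), Proposition 3.3 applies to $A=K$. Theorem 3.1 and Lemma 3.2 with $a=\lambda^{-7}$ give
$$\mathrm{KL}(P_K\|P^L)\le C\lambda^{-c}(\log\lambda)\,\kappa.\tag{6}$$
Choose $\lambda$ to be a sufficiently large fixed power of $1/\delta$, rounded up. Unused atoms receive weight zero. ∎

### 3.3 Sample and Computational Complexity

**Theorem 3.4 (Learning).** *Fix $\delta\in(0,1/2]$, and let $S_1,\dots,S_M$ be independent samples from an unknown $P_K$. In each of the following cases, with probability at least $2/3$, we obtain a KS-DPP $P^L$ with kernel $k_m$, $m\le\exp(\delta^{-C})$, such that $\mathrm{KL}(P_K\|P^L)\le\delta\kappa$.*

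*(a) If $M\ge(2N/\kappa)^{C_\delta}\log(2N)$, it is computed by a randomized algorithm in time $C_\delta\operatorname{poly}(N,M)$.*

*(b) If $M\ge C_\delta(N/\kappa)\log(2N)$, it is obtained by maximizing the likelihood of one half of the sample over a finite family determined by the other half.*

For $\kappa\ge1$, part (a) is a polynomial-time approximation scheme whose output is itself a DPP. When $\kappa$ is proportional to $N$, it uses only $O_\delta(\log N)$ samples.

The algorithm estimates the magnitudes of the large entries of $\widehat K$, chooses any signs that agree with the data on short cycles, and applies Proposition 3.3. The chosen signs may be wrong on long cycles, and the proof shows that this does no harm.

## 4 Comparison with Low-Rank and Gaussian Models

A single sparse, well-conditioned family of targets separates $k_m$ from both structured models in the experiments of Kawashima and Hino (2026).

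**Theorem 4.1.** *There is a constant $c>0$ and, for infinitely many $N$, a marginal kernel $K$ with $\kappa=N/2$ such that $\mathrm{KL}(P_K\|P^L)\ge c\kappa$ in both of the following cases.*

*(a) $L$ is the sum of a nonnegative diagonal matrix and a positive semidefinite matrix of rank at most $c\kappa$.*

*(b) $L$ has the form (1) with the Gaussian kernel on $\mathbb R^{d-1}$ and $d\log(d\Lambda)\le c\log N$, where $\Lambda=\log N+\max_i(\log q_i)_+$.*

At a small fixed accuracy, LR+D thus needs $\Omega(N)$ parameters per item on this family. The Gaussian KS-DPP with polynomially bounded qualities needs $\Omega(\log N/\log\log N)$. The signed mixture kernel needs $O(1)$, on this family and on every other.

Appendix B contains the remaining proofs.

## 5 Conclusion

At any fixed accuracy per selected item, a DPP needs only a bounded number of parameters per item. A KS-DPP with a signed mixture kernel attains this bound and can be learned in polynomial time. No low-dimensional geometry of the target is required.

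The constants in our construction are large, and the results do not analyze the stochastic optimizer of Kawashima and Hino (2026). Two questions remain open: whether $m$ can be polynomial in $1/\delta$, and for which non-determinantal data distributions KS-DPPs of bounded dimension compete with the best unconstrained DPP.

---

# Supplementary Materials

## A Auxiliary Estimates

### A.1 Matrix Inequalities

The norm $\|\cdot\|_{\rm S}$ is submultiplicative, because $\widehat{YZ}_{ij}=\sum_ap_a\widehat Y_{ia}\widehat Z_{aj}$. Multiplication by a diagonal matrix $\mu$ increases it by a factor of at most $\|\mu\|_{\rm op}$. The Schur test with the vector $(\sqrt{p_i})_i$ gives $\|Y\|_{\rm op}\le\|Y\|_{\rm S}$, and the definition gives $\|Y\|_F\le\sqrt V\|Y\|_{\rm S}$. Consequently,
$$\sum_i|Z_{ii}|\le\|Z\|_{\mathcal H}\le\min\Big\{2\|Z\|_{\rm tr},\ \sum_i|Z_{ii}|+\sqrt V\|Z\|_F\Big\}.\tag{7}$$

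Let $X,Y$ be symmetric, and let $g$ be Lipschitz on an interval containing their spectra. Expanding in an eigenbasis of $X$ on the left and of $Y$ on the right shows that
$$\|g(X)-g(Y)\|_F\le\operatorname{Lip}(g)\|X-Y\|_F.\tag{8}$$

The identity $\mathsf K(L)-\mathsf K(L')=(I+L)^{-1}(L-L')(I+L')^{-1}$ shows that $\mathsf K$ is a contraction in both the trace and Frobenius norms. Writing $K=\mathsf K(L)$ and $K'=\mathsf K(L')$, we also have
$$K-K'=(L-L')-(L-L')K-L'(K-K').$$
Since $\|K\|_F\le\|L\|_F$, (7) gives
$$\|K-K'\|_{\mathcal H}\le2\|L-L'\|_{\rm tr},\tag{9}$$
$$\|K-K'\|_{\mathcal H}\le\sum_i|L_{ii}-L'_{ii}|+\|L-L'\|_F\big(\sqrt V+\|L\|_F+\|L'\|_F\big).\tag{10}$$

Finally, let $X\succeq0$ and let $0\preceq U\preceq I$ be diagonal. Applying Cauchy–Schwarz to $X-UXU=(I-U)X+UX(I-U)$ gives
$$\|X-UXU\|_{\rm tr}\le2\Big(\operatorname{tr}X\cdot\sum_i(1-U_{ii})^2X_{ii}\Big)^{1/2}.\tag{11}$$

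### A.2 Facts about DPPs

We use three published results.

- **Domination** (Lyons, 2003; Borcea et al., 2009). If $K\preceq K'$ are marginal kernels, then $S\sim P_K$ and $S'\sim P_{K'}$ can be coupled so that $S\subseteq S'$.
- **Identifiability** (Engel and Schneider, 1980; see also Kulesza, 2012). Two real symmetric matrices with the same principal minors are conjugate by a diagonal $\pm1$ matrix.
- **Concentration** (Pemantle and Peres, 2014, Theorem 3.2). For a DPP of expected size $\kappa$, a $1$-Lipschitz $f$ and $t>0$,
$$\Pr(|f-\mathbb Ef|>t)\le5\exp\Big(-\frac{t^2}{16(t+2\kappa)}\Big).\tag{12}$$

The following lemma uses domination in the manner of Lyons and Thom (2016).

**Lemma A.1.** *For marginal kernels $K$ and $K'$, $W_1(P_K,P_{K'})\le\|K-K'\|_{\rm tr}$.*

*Proof.* By continuity, assume both spectra lie in $(0,1)$. Split $Z=K'-K$ into its positive and negative parts, $Z=Z_+-Z_-$, and let $K_j=K+jZ/n$. For large $n$, each $K_j+Z_+/n$ with $0\le j<n$ is a marginal kernel that dominates both $K_j$ and $K_{j+1}$. The two monotone couplings cost $\operatorname{tr}Z_+/n$ and $\operatorname{tr}Z_-/n$. Sum over $j$. ∎

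## B Missing Proofs

### B.1 Proof of Theorem 3.1

We observe a sample of $P_K$ through noise and compute its posterior under two different priors. A fourth-power distance between the posterior kernels grows at most exponentially, at a rate independent of $N$. Meanwhile, the posterior uncertainty decays exponentially.

**Step 1: Reduction to a fourth-power bound.** By (7), $\sum_i(X_{ii}-p_i)_+\le\eta V$ and $\operatorname{tr}X\le2V$. Let $U$ be diagonal, with $U_{ii}=\sqrt{p_i/X_{ii}}$ if $X_{ii}>p_i$ and $U_{ii}=1$ otherwise. Then $K'=UXU\in\mathcal K_p$, and (11) gives $\|X-K'\|_{\rm tr}\le C\sqrt\eta\,V$. By Lemma A.1, it suffices to bound $W_1(P_K,P_{K'})$.

Put $Z=\sigma\circ K-K'$, so that $\|Z\|_{\mathcal H}\le C\sqrt\eta\,V$. By (2), $|\widehat Z_{ij}|\le2$, $|\widehat Z_{ii}|\le1$ and $\sum_jp_j\widehat Z_{ij}^2\le4$. Thus the matrix $Y$ with $\widehat Y_{ij}=\widehat Z_{ij}^3/8$ lies in $\mathcal H$. Testing against it and using (7), we get
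$$\sum_{i,j}p_ip_j\widehat Z_{ij}^4+\sum_ip_i\widehat Z_{ii}^4\le9\|Z\|_{\mathcal H}\le C\sqrt\eta\,V.\tag{13}$$
Multiplying $K$ and $K'$ by a common factor tending to $1$ from below, we may assume $K,K'\prec I$.

**Step 2: The observation process.** Draw $S\sim P_K$. Given $S$, run independent counters $n_i(t)$, started at zero, that increase by one at rate $w_i+\mathbf 1\{i\in S\}$. Here $w_i=p_i$ while $n_i=0$, and $w_i=1$ afterwards.

The likelihood ratio for $i\in S$ against $i\notin S$ is $z_i=e^{-t}$ if $n_i=0$, and $z_i=e^{-t}(1+1/p_i)2^{n_i-1}$ otherwise. In state $(t,n)$, the posterior is therefore proportional to $P_K(S)\prod_{i\in S}z_i$. If $K=\mathsf K(L)$, it is the DPP with marginal kernel
$$K(t,n)=\mathsf K\big((\sqrt{z_iz_j}\,L_{ij})_{i,j}\big).$$
Define $K'(t,n)$ from $K'$ by the same formula, using the same counters. Primed symbols below refer to $K'$.

Write $\Gamma_{ij}=K(t,n)_{ij}/\sqrt{w_iw_j}$ and
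$$r_a=w_a(1+\Gamma_{aa}),\qquad J^{(a)}_{ij}=\frac{\Gamma_{ia}\Gamma_{aj}}{1+\Gamma_{aa}}.$$
A superscript $+a$ denotes a value after $n_a$ increases by one. Conditioning on $n(t)$ shows that every bounded $g(t,n)$ with bounded time derivative satisfies
$$\frac d{dt}\mathbb Eg=\mathbb E\mathcal Lg,\qquad\mathcal Lg=\partial_tg+\sum_ar_a(g^{+a}-g).\tag{14}$$

We have $\partial_tK(t,n)=-K(t,n)+K(t,n)^2$. A jump at $a$ multiplies $z_a$ by $1+1/w_a$ and sets $w_a$ to $1$. The Sherman–Morrison formula then gives
$$\partial_t\Gamma=-\Gamma+\sum_ar_aJ^{(a)},\qquad\Gamma^{+a}_{ij}=s_is_j\big(\Gamma_{ij}-J^{(a)}_{ij}\big),\tag{15}$$
where $s_a=\sqrt{1+w_a}$ and $s_i=1$ for $i\ne a$. The same identities hold for $\Gamma'$, with $r'_a$ and $J'^{(a)}$.

Neither the drift nor a jump at $a\ne i$ increases $K(t,n)_{ii}$, and $w_i=1$ after a jump at $i$. Hence $K(t,n),K'(t,n)\in\mathcal K_w$ in every state. Put $b_{ij}=\max(|\Gamma_{ij}|,|\Gamma'_{ij}|)$ and $\nu_{ij}=w_iw_j+w_i\mathbf 1\{i=j\}$. By (2),
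$$b_{ij}\le1,\qquad\sum_jw_jb_{ij}^2\le2,\qquad\sum_j\nu_{ij}b_{aj}^2\le3w_i,\qquad r_a\le2w_a.\tag{16}$$

**Step 3: Growth of the discrepancy.** Let
$$E=\sigma\circ\Gamma-\Gamma',\qquad T=\tau\circ\Gamma,\qquad\Phi=\sum_{i,j}\nu_{ij}(E_{ij}^4+T_{ij}^4).$$
By (13) and the hypothesis, $\Phi(0,0)\le C\sqrt\eta\,V$. We claim that
$$\mathcal L\Phi\le C\Phi.\tag{17}$$

Define $G_{ij}=|E_{ij}|+|T_{ij}|+(|E_{ii}|+|E_{jj}|)b_{ij}$. By (16), $\sum_{i,j}w_iw_jG_{ij}^4\le C\Phi$.

Consider first row and column $a$ after a jump at $a$. For $j\ne a$, (15) gives
$$\Gamma^{+a}_{aj}=\frac{s_a\Gamma_{aj}}{1+\Gamma_{aa}},\qquad\Gamma^{+a}_{aa}=\frac{s_a^2\Gamma_{aa}}{1+\Gamma_{aa}}.$$
Hence $|E^{+a}_{aj}|,|T^{+a}_{aj}|\le\sqrt2\,G_{aj}$ and $|E^{+a}_{aa}|\le2|E_{aa}|$. These entries contribute at most $C(\sum_jw_jG_{aj}^4+E_{aa}^4)$ to $\Phi^{+a}$. After multiplying by $r_a$ and summing over $a$, the total is at most $C\Phi$.

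Outside row and column $a$, the weights are unchanged, and the jump subtracts from $E$ and $T$ the matrices
$$y^{(a)}=\sigma\circ J^{(a)}-J'^{(a)},\qquad v^{(a)}=\tau\circ J^{(a)}.$$
For all $i,j,a$,
$$y^{(a)}_{ij}=(\sigma_{ij}-\sigma_{ia}\sigma_{aj})J^{(a)}_{ij}+\frac{E_{ia}\sigma_{aj}\Gamma_{aj}+\Gamma'_{ia}E_{aj}}{1+\Gamma_{aa}}-\frac{E_{aa}\Gamma'_{ia}\Gamma'_{aj}}{(1+\Gamma_{aa})(1+\Gamma'_{aa})}.$$
By (4), $|\sigma_{ij}-\sigma_{ia}\sigma_{aj}|\le2(\tau_{ia}+\tau_{aj})$. Also $\tau_{ij}\le\tau_{ia}+\tau_{aj}$. Therefore
$$|y^{(a)}_{ij}|,\ |v^{(a)}_{ij}|\le2(G_{ia}b_{aj}+b_{ia}G_{aj}).\tag{18}$$

We bound the remaining part of $\Phi^{+a}$ by summing $\nu_{ij}[(E-y^{(a)})_{ij}^4+(T-v^{(a)})_{ij}^4]$ over all pairs $(i,j)$. Then we apply
$$(x-y)^4\le x^4-4x^3y+C(x^2y^2+y^4).$$
By (18), symmetry in $i$ and $j$, and Young's inequality, the terms of order at least two in the jumps contribute to $\mathcal L\Phi$ at most
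$$C\sum_{i,j,a}\nu_{ij}w_ab_{aj}^2\big(E_{ij}^4+T_{ij}^4+G_{ia}^4\big)\le C\Phi.$$
The last step uses (16), summing over $a$ for the first two terms and over $j$ for the third.

The first-order terms combine with the drift. By (15) and $r_a-r'_a=w_aE_{aa}$,
$$\partial_tT-\sum_ar_av^{(a)}=-T,\qquad\partial_tE-\sum_ar_ay^{(a)}=-E+R,$$
where
$$R_{ij}=\sum_aw_ah_a\Gamma'_{ia}\Gamma'_{aj},\qquad h_a=\frac{E_{aa}}{1+\Gamma'_{aa}}.$$
Their contribution is at most $4\sum\nu_{ij}E_{ij}^3R_{ij}\le3\Phi+\sum\nu_{ij}R_{ij}^4$.

To bound the last sum, put $\rho_i^2=\sum_aw_ah_a^2(\Gamma'_{ia})^2$. Cauchy–Schwarz and (2) give $|R_{ij}|\le\rho_i$ and $\rho_i^4\le\sum_aw_ah_a^4(\Gamma'_{ia})^2$. Moreover, the vector $(\sqrt{w_j}R_{ij})_j$ is the image of $(\sqrt{w_a}h_a\Gamma'_{ia})_a$ under the contraction $K'(t,n)$. Thus $\sum_jw_jR_{ij}^2\le\rho_i^2$, and
$$\sum_{i,j}\nu_{ij}R_{ij}^4\le2\sum_iw_i\rho_i^4\le2\sum_aw_ah_a^4\le2\Phi.$$
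This proves (17).

By (14) and Grönwall's inequality, $\mathbb E\Phi\le Ce^{Ct}\sqrt\eta\,V$. Since $\Pr(n_a(t)\ge1)\le2p_at$, we have $\mathbb E\sum_aw_a\le(1+2t)V$. Hölder's inequality now yields
$$\beta(t):=\mathbb E\sum_a|K(t,n)_{aa}-K'(t,n)_{aa}|=\mathbb E\sum_aw_a|E_{aa}|\le Ce^{Ct}\eta^{1/8}V.\tag{19}$$

**Step 4: From posterior kernels to $W_1$.** Let $f$ be $1$-Lipschitz, and let $u(t,n)$ be its mean under $P_{K'(t,n)}$. Taking covariances under this distribution,
$$\partial_tu=-\sum_a\operatorname{Cov}(f,\mathbf 1\{a\in S\}),\qquad r'_a(u^{+a}-u)=\operatorname{Cov}(f,\mathbf 1\{a\in S\}).$$
Hence $\mathcal Lu=\sum_a(r_a-r'_a)(u^{+a}-u)$. By (15), a jump changes $K'(t,n)$ by a matrix of rank at most $3$, and this matrix has operator norm at most $1$. Lemma A.1 gives $|u^{+a}-u|\le3$. Therefore
$$|\mathbb Eu(t,n(t))-\mathbb E_{P_{K'}}f|\le3\int_0^t\beta(s)\,ds.\tag{20}$$

On the other hand, $\mathbb E_{P_K}f$ is the expected mean of $f$ under the true posterior. Couple the two posteriors independently, and use $x(1-y)+y(1-x)\le2x(1-x)+|x-y|$ for $x,y\in[0,1]$. This gives
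$$|\mathbb E_{P_K}f-\mathbb Eu(t,n(t))|\le\beta(t)+2\sum_i\mathbb E\big[K(t,n)_{ii}(1-K(t,n)_{ii})\big].\tag{21}$$

The $i$-th expectation is the minimum mean squared error for estimating $\mathbf 1\{i\in S\}$. It is at most the error probability of the test $n_i(t)>3t/2$.

- If $i\notin S$, an error requires a first jump, which has probability at most $p_it$. It then requires more than $3t/2-1$ further jumps at rate $1$.
- The event $i\in S$ has probability at most $p_i$. On this event, an error requires either no jump before time $t/8$, or at most $3t/2$ jumps at rate $2$ during a period of length $7t/8$.

By Poisson tail bounds, the error probability is at most $Cp_ie^{-ct}$. Combining (19)–(21),
$$W_1(P_K,P_{K'})\le CV\big(e^{Ct}\eta^{1/8}+e^{-ct}\big).$$
Take $t$ to be a small constant multiple of $\log(1/\eta)$. ∎

### B.2 Proof of Lemma 3.2

Let $L_0$ satisfy $\mathsf K(L_0)=(1-a)K$, so that $L_0\preceq K/a$. A sample of $P^{L_0}$ arises by deleting each item of a sample of $P_K$ independently with probability $a$. Thus $P^{L_0}(S)\ge(1-a)^{|S|}P_K(S)$.

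Put $L_1=L_0+aD$. We have $\det L_1[S]\ge\det L_0[S]$ and $\det(I+L_1)\le e^{aV}\det(I+L_0)$. It follows that $\mathrm{KL}(P_K\|P^{L_1})\le2a\kappa+aV\le3aV$.

For $i\notin S$, the ratio $P^L(S\cup\{i\})/P^L(S)$ is a Schur complement. It equals the minimum of $v^\top Lv$ over vectors $v$ supported on $S\cup\{i\}$ with $v_i=1$. It therefore lies in $[ap_i,2p_i/a]$, and the same holds for $L_1$.

Hence $f=\log(P^{L_1}/P^L)$ is $\log(2/a^2)$-Lipschitz. Since $\mathbb E_{P^L}f\le0$,
$$\mathrm{KL}(P_K\|P^L)=\mathrm{KL}(P_K\|P^{L_1})+\mathbb E_{P_K}f\le3aV+\log(2/a^2)\,W_1(P_K,P^L).\qquad∎$$

### B.3 Proof of Proposition 3.3

**Step 1: Solving the concave program.** By (8), the gradient of $\Psi_A$ is $C$-Lipschitz. The set $\lambda\mathcal H$ has squared Frobenius diameter at most $16\lambda^2N$, and optimizing a linear function over it is a linear program of polynomial size. In $O(\lambda^2N/V)$ iterations, the Frank–Wolfe method (Jaggi, 2013, Theorem 2) finds $H=\mu+Y\in\lambda\mathcal H$ with
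$$\max_{H'\in\lambda\mathcal H}\langle H'-H,A-\varphi(H)\rangle\le V.$$
Since $\Omega(x)\le x\varphi(x)$, we have $\langle H,A-\varphi(H)\rangle\le\Psi_A(H)\le C_0V$. Let $\psi(x)=x_+^2$ and $F=\psi(H)$, so that $\varphi(H)=\mathsf K(F^2)$. We obtain
$$\|A-\mathsf K(F^2)\|_{\mathcal H}\le CV/\lambda.\tag{22}$$

In particular, $\operatorname{tr}\mathsf K(F^2)\le2V$. As $\|H\|_{\rm op}\le2\lambda$, this gives $\|F\|_F\le C\lambda^2\sqrt V$. By (8), the diagonal matrix $\Delta=\psi(\mu)$ also satisfies $\|\Delta\|_F\le C\lambda^2\sqrt V$.

**Step 2: Polynomial approximation.** By Jackson's theorem applied to $\psi'$, there is a polynomial $g(x)=\sum_kc_kx^k$ of degree at most $\lambda^6+1$ with $g(0)=0$ and $|g'-\psi'|\le C\lambda^{-5}$ on $[-2\lambda,2\lambda]$. Since $|g|\le C\lambda^2$ there, its Chebyshev expansion shows that
$$\sum_k|c_k|(2\lambda)^k\le\Lambda:=\exp(C\lambda^6).$$
Set $Z_0=g(H)-g(\mu)$. Every word in the expansion of $(\mu+Y)^k-\mu^k$ contains a factor $Y$, so $\|Z_0\|_{\rm S}\le\Lambda$. Applying (8) to $\psi-g$ gives $\|F-\Delta-Z_0\|_F\le C\lambda^{-4}\sqrt V$.

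Put $\theta=\Lambda^{-10}$, and obtain $Z$ from $Z_0$ by deleting the entries with $|(\widehat Z_0)_{ij}|<\theta$. Then $\|Z\|_{\rm S}\le\Lambda$ and $\|Z-Z_0\|_F^2\le\theta\Lambda V$. For $F_1=\Delta+Z$, it follows that
$$\|F^2-F_1^2\|_{\rm tr}\le C\lambda^{-2}V,\qquad\|F_1\|_F\le C\lambda^2\sqrt V,\qquad\|F_1^2\|_F\le C\Lambda^2\sqrt V.\tag{23}$$

**Step 3: Column sampling.** Let $\xi_j$ be independent Bernoulli variables with means $\pi_j=\min(1,p_j/\theta)$. Define $\Xi=\operatorname{diag}(\xi_j/\sqrt{\pi_j})$ and $B_0=\Delta+Z\Xi$. If $z_j$ is column $j$ of $Z$, then
$$\mathcal E:=B_0B_0^\top-F_1^2=\Delta(\Xi-I)Z+Z(\Xi-I)\Delta+\sum_j(\Xi_{jj}^2-1)z_jz_j^\top.$$
Only indices with $p_j<\theta$ contribute. For these indices, $\mathbb E(\Xi_{jj}-1)^2\le2$, and $\Xi_{jj}^2$ has mean $1$ and variance at most $\theta/p_j$. We also have $\|z_j\|^2\le\Lambda^2p_j$, $|Z_{jj}|\le\Lambda p_j$ and $\|\Delta\|_F\le\Lambda\sqrt V$.

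Each of the first two terms has expected squared Frobenius norm at most $2\theta\Lambda^2\|\Delta\|_F^2$. By Cauchy–Schwarz, the expected absolute sum of its diagonal is at most $C\Lambda\|\Delta\|_F\sqrt{\theta V}$.

By independence, the third term has expected squared Frobenius norm at most $\sum_j(\theta/p_j)\|z_j\|^4\le\theta\Lambda^4V$. Its $i$-th diagonal entry has mean zero and variance at most $\sum_j(\theta/p_j)Z_{ij}^4\le\theta\Lambda^4p_i^2$.

The support of a row of $Z$ has total $p$-weight at most $\Lambda/\theta$. Thus the number $m_i$ of nonzero entries in row $i$ of $B_0$ has mean at most $1+\Lambda/\theta^2$. By Markov's inequality, with probability at least $0.9$,
$$\|\mathcal E\|_F\le C\Lambda^{-3}\sqrt V,\qquad\sum_i|\mathcal E_{ii}|\le C\Lambda^{-3}V,\qquad\sum_ip_im_i\le C\Lambda^{21}V.$$
Assume this event. By (9), (10), (22) and (23), the kernel $X=\mathsf K(B_0B_0^\top)$ satisfies
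$$\|A-X\|_{\mathcal H}\le CV/\lambda,\qquad\|B_0\|_F^2\le C\lambda^4V.\tag{24}$$

**Step 4: Removing exceptional rows.** Let $m_0=\lceil\lambda\Lambda^{21}\rceil$. Let $R$ be the set of indices $i$ such that $m_i>m_0$ or row $i$ of $B_0$ has squared norm above $\lambda^5p_i$. Then $\sum_{i\in R}p_i\le CV/\lambda$. By (7), (24) and $A_{ii}\le p_i$, we get $\operatorname{tr}X[R]\le CV/\lambda$ and $\operatorname{tr}X\le2V$.

Let $B_1$ be $B_0$ with these rows set to zero. By block inversion, $\mathsf K(B_1B_1^\top)$ vanishes on the rows and columns in $R$, and its remaining block is
$$X[R^c]+X_{R^cR}(I-X[R])^{-1}X_{RR^c}.$$
The second term is positive semidefinite. Its trace is at most $\operatorname{tr}X[R]$, because $X_{RR^c}X_{R^cR}\preceq X[R]-X[R]^2$. Together with (11), this gives
$$\|X-\mathsf K(B_1B_1^\top)\|_{\rm tr}\le C\lambda^{-1/2}V.\tag{25}$$

Round the entries in row $i$ of $B_1$ toward zero, to multiples of $\lambda^{-4}\sqrt{p_i/m_0}$. The resulting matrix $B$ satisfies $\|B-B_1\|_F\le\lambda^{-4}\sqrt V$. Hence $\|BB^\top-B_1B_1^\top\|_{\rm tr}\le C\lambda^{-2}V$.

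**Step 5: Latent features.** Form the $N\times2N$ matrix
$$\widetilde B=\big[\,B,\ (D/\lambda-\varepsilon I)^{1/2}\,\big].$$
Each row is nonzero and has at most $m=m_0+1\le\exp(C\lambda^6)$ nonzero entries. Let $x_i$ have an atom of weight $\widetilde B_{ij}$ at position $\lambda j$ for each such entry, and put $q_i=\tilde k_m(x_i,x_i)^{1/2}$. The matrix (1) is then
$$L=\varepsilon I+\widetilde B\Sigma\widetilde B^\top,\qquad\Sigma_{jj'}=e^{-\lambda^2(j-j')^2/2}.$$
Summing the off-diagonal entries in a row gives $\|\Sigma-I\|_{\rm op}\le\lambda^{-7}$. Since $\varepsilon I+\widetilde B\widetilde B^\top=D/\lambda+BB^\top$, we obtain
$$L\succeq D/(2\lambda),\qquad L_{ii}\le3\lambda^5p_i,\qquad\|L-BB^\top\|_{\rm tr}\le CV/\lambda.$$
Part 2 follows from (7), (9), (24) and (25).

Let $\mathcal F$ consist of all $L$ obtained in this way from a matrix $B$ whose $i$-th row lies on the stated grid, has at most $m_0$ nonzero entries, and has squared norm at most $\lambda^5p_i$. There are at most $(C_\lambda N)^{m_0}$ choices for each row. The bounds on $L$ in Step 5 use only these properties of $B$, which proves part 1. ∎

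### B.4 Proof of Theorem 3.4

Let $\lambda$ be a sufficiently large fixed power of $1/\delta$, rounded up.

**Weights.** Put $r_i=\max(K_{ii},\kappa/N)$. Let $\bar p_i$ be the frequency of item $i$ in the first half of the sample, and let $\bar\kappa=\sum_i\bar p_i$. By Chernoff's bound, with probability at least $0.95$, $|\bar p_i-K_{ii}|\le r_i/10$ for all $i$. Then $|\bar\kappa-\kappa|\le\kappa/5$, and the weights
$$p_i=\min\{1,\ 2\max(\bar p_i,\bar\kappa/N)\}$$
satisfy $p_i\ge r_i$ and $\kappa\le V\le5\kappa$. We condition on this event and take $\varepsilon=\min_ip_i/(2\lambda)$.

**Part (b).** As in (6), the family $\mathcal F$ contains some $L^*$ with $\mathrm{KL}(P_K\|P^{L^*})\le\delta\kappa/2$. By the Schur complement bound in Appendix B.2, $\log(P^L/P^{L^*})$ is $C_\delta$-Lipschitz for every $L\in\mathcal F$.

The remaining samples together form one DPP on disjoint copies of $\mathcal Y$, with expected size of order $M\kappa$. By (12), the empirical mean of this log-ratio deviates from its expectation by more than $\delta\kappa/2$ with probability at most $5e^{-M\kappa/C_\delta}$. A union bound over $\mathcal F$ shows that, with probability at least $0.95$, the likelihood maximizer has divergence at most $\delta\kappa$.

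**Part (a), Step 1: Local estimation.** Choose a polynomial $g$ and an integer $n\ge\max(2,\deg g)$ such that $|g''-\Omega''|\le\lambda^{-2}$ on $[-2\lambda,2\lambda]$. Set $\ell=n^{\lambda^4}$.

By identifiability and compactness, there is $\zeta=\zeta(\lambda)>0$ with the following property. Suppose two symmetric matrices of order at most $\ell$ have entries in $[-1,1]$, and their principal minors agree within $3\zeta$. Then their entries agree within $1/(2\lambda)$ after conjugating one of them by a diagonal sign matrix.

For $|T|\le\ell$, estimate $\det\widehat K[T]$ by the frequency of $T\subseteq S$ in the second half of the sample, divided by $\prod_{i\in T}p_i$. By Hoeffding's inequality, all these estimates are within $\zeta$ with probability at least $0.95$, provided that
$$M\ge C\ell\zeta^{-2}(N/\kappa)^{2\ell}\log(2N).$$
Assume this event. For any such $T$, a search over a finite grid depending only on $\lambda$ finds a symmetric matrix with entries in $[-1,1]$ whose principal minors are within $2\zeta$ of the estimates. This *local fit* equals $\widehat K[T]$ up to sign conjugation and entrywise error $1/(2\lambda)$.

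**Step 2: Choosing signs.** The local fits for singletons and pairs give numbers $e_{ij}\in[0,1]$ within $1/(2\lambda)$ of $|\widehat K_{ij}|$. Let $\mathcal G$ be the graph of pairs $i\ne j$ with $e_{ij}\ge2/\lambda$. Its edges satisfy $|\widehat K_{ij}|\ge1/\lambda$, and its non-edges satisfy $|\widehat K_{ij}|\le3/\lambda$. By (2), its degrees are at most $\lambda^2N/\kappa$. Its cycles of length at most $\ell$ can therefore be listed in time $C_\delta\operatorname{poly}(N,M)$.

The local fit on the vertices of such a cycle reveals the sign of the product of the entries of $K$ along it. By Gaussian elimination over $\mathbb F_2$, find edge signs $s_{ij}$ that reproduce all these cycle signs. A solution exists, since the true signs are one.

Define $A$ by $\widehat A_{ij}=s_{ij}e_{ij}$ on edges, $\widehat A_{ii}=e_{ii}$, and zero elsewhere. The algorithm returns the output of Proposition 3.3 for $A$. It aborts if a step fails or exceeds the stated time.

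For the analysis, put $\sigma_{ij}=s_{ij}\operatorname{sign}K_{ij}$ on edges. Extend $\sigma$ symmetrically by multiplying along a fixed shortest path, and set $\sigma_{ij}=1$ between different components. Modulo $2$, a closed walk of length at most $\ell$ is a sum of cycles of length at most $\ell$. Writing $\operatorname{dist}$ for the distance in $\mathcal G$, we conclude that
$$\prod_{t=1}^k\sigma_{i_{t-1}i_t}=1\quad\text{if}\quad i_k=i_0\ \text{ and }\ \sum_{t=1}^k\operatorname{dist}(i_{t-1},i_t)\le\ell.\tag{26}$$
Thus $(\sigma,\tau)$ is a local sign change for $\tau_{ij}=\min\{1,2\operatorname{dist}(i,j)/\ell\}$. By (2) and (3),
$$\|A-\sigma\circ K\|_{\mathcal H}\le\frac{6V}\lambda,\qquad\sum_{i,j}p_ip_j(\tau_{ij}\widehat K_{ij})^4\le\Big(\frac{16}{\ell^4}+\frac9{\lambda^2}\Big)V\le\frac V\lambda.\tag{27}$$

**Step 3: The objective remains bounded.** We verify the hypothesis of Proposition 3.3. Fix $H=\mu+Y\in\lambda\mathcal H$, and let $Y_k$ keep the entries of $Y$ at distance at most $n^k$. Since $\|Y\|_F^2\le\lambda^2V$, there is $0\le k<\lambda^4$ with
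$$\|Y_{k+1}-Y_k\|_F\le\sqrt V/\lambda.$$
Put $H_0=\mu+Y_k$ and $H_1=\sigma\circ H_0$. Both lie in $\lambda\mathcal H$. Let $\rho=\Omega-g$, so that $\rho'$ is $\lambda^{-2}$-Lipschitz on $[-2\lambda,2\lambda]$.

By convexity,
$$\operatorname{tr}\Omega(H)\ge\operatorname{tr}\Omega(H_0)+\langle\varphi(H_0),Y-Y_k\rangle.$$
The matrix $g'(H_0)$ vanishes at distances above $n^{k+1}$, and $Y-Y_k$ has zero diagonal. Hence the inner product equals
$$\langle\varphi(H_0)-\varphi(\mu),\,Y_{k+1}-Y_k\rangle+\langle\rho'(H_0)-\rho'(\mu),\,Y-Y_{k+1}\rangle.$$
By (8), both terms have absolute value at most $CV$.

Next, expand $\operatorname{tr}g(H_0)$ over closed sequences of indices. Every nonzero term has total distance at most $n^{k+1}\le\ell$, so (26) gives $\operatorname{tr}g(H_0)=\operatorname{tr}g(H_1)$. For $U\in\{Y_k,\sigma\circ Y_k\}$, integrating (8) along the segment from $\mu$ to $\mu+U$ gives
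$$|\operatorname{tr}\rho(\mu+U)-\operatorname{tr}\rho(\mu)-\langle\rho'(\mu),U\rangle|\le\tfrac12\lambda^{-2}\|U\|_F^2\le V/2.$$
The two choices of $U$ have the same diagonal, so $|\operatorname{tr}\Omega(H_0)-\operatorname{tr}\Omega(H_1)|\le V$.

Finally, $A$ vanishes at distances above $1$. By (27),
$$\langle H,A\rangle=\langle H_0,A\rangle\le\langle H_1,K\rangle+6V.$$
Combining these estimates with (5),
$$\Psi_A(H)\le\Psi_K(H_1)+CV\le CV.$$

Proposition 3.3 therefore applies. Together with (27), it gives $\|\sigma\circ K-\mathsf K(L)\|_{\mathcal H}\le C\lambda^{-1/2}V$. Theorem 3.1 and Lemma 3.2 now yield (6). The total failure probability is at most $0.2$. ∎

### B.5 Proof of Theorem 4.1

There are $h>0$ and infinitely many simple $3$-regular graphs in which every set $U$ of at most $N/2$ vertices has at least $h|U|$ outgoing edges (Hoory et al., 2006). Let $A$ be the adjacency matrix of a sufficiently large such graph. Take $K=I/2+A/8$ and $\gamma=h/10^4$.

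**Lemma B.1.** *Let $L\succeq0$ be a sum $L_0+R+E$ of symmetric matrices. Suppose that $L_0\succeq0$ is block diagonal with blocks of size at most $N/2$, that $\operatorname{rank}R\le3\gamma N$, and that $\|E\|_F\le1/2$. Then $\mathrm{KL}(P_K\|P^L)\ge cN$.*

*Proof.* Let $X=\mathsf K(L)$. We have $I+L-E\succeq I/2$, so removing $E$ changes $(I+L)^{-1}$ by at most $1$ in Frobenius norm. Removing $R$ next changes it by a matrix of rank at most $3\gamma N$ and operator norm at most $2$. Thus, for large $N$,
$$\|X-\mathsf K(L_0)\|_F^2\le2+24\gamma N\le hN/256.$$
Let $\mathcal C$ be the set of edges joining different blocks. Then $|\mathcal C|\ge hN/2$ and $\sum_{ij\in\mathcal C}X_{ij}^2\le hN/256$.

Write $W=W_1(P_K,P_X)$, and note that $\sum_i|X_{ii}-1/2|\le W$. The number of edges of $\mathcal C$ inside $S$ is $3$-Lipschitz. Comparing its means under the two DPPs,
$$3W\ge\sum_{ij\in\mathcal C}\Big(X_{ii}X_{jj}-X_{ij}^2-\frac14+\frac1{64}\Big)\ge\frac{hN}{128}-\frac{hN}{256}-3W.$$
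Hence some $1$-Lipschitz function has means differing by at least $cN$. By (12), thresholding it midway gives an event with probability at least $1/2$ under $P_K$ and at most $5e^{-cN}$ under $P_X$. The data processing inequality completes the proof. ∎

Part (a) follows by taking singleton blocks and $E=0$.

For part (b), rescale the features so that $k(x,y)=e^{-\|x-y\|^2/2}$, and let $Z=L-\varepsilon I$. Put $\rho=4\sqrt\Lambda$ and $b=2\rho d/\gamma$. In a randomly shifted grid of cubes of side $b$, each feature lies within $\rho$ of a cube boundary with probability at most $\gamma$. Fix a shift with at most $\gamma N$ such items. Move their rows and columns of $Z$ into $R$, at a cost of at most $2\gamma N$ in rank.

The remaining entries between different cubes are at most $e^{2\Lambda-\rho^2/2}\le N^{-6}$. Move them into $E$.

At most one cube contains more than $N/2$ of the remaining items. If there is one, place the origin at its center. Within this cube, $|x_i^\top x_j|\le u:=db^2/4$ and
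$$Z_{ij}=q_iq_j\,e^{-(\|x_i\|^2+\|x_j\|^2)/2}\,e^{x_i^\top x_j}.$$
Truncate the Taylor series of the last factor at degree $n=\lceil e^2u+8\Lambda\rceil\le Cd^3\Lambda$. The error in each entry is at most
$$e^{2\Lambda}\frac{u^{n+1}}{(n+1)!}\le e^{2\Lambda-n}\le N^{-6}.$$
The truncated block has rank at most $(n+1)^d$. This is at most $\gamma N$ when $d\log(d\Lambda)\le c\log N$ for a small enough $c$. Move the truncated block into $R$ and the truncation error into $E$.

What remains of $Z$, together with $\varepsilon I$, is positive semidefinite and block diagonal with blocks of size at most $N/2$. We have $\operatorname{rank}R\le3\gamma N$ and $\|E\|_F\le N^{-5}$, so Lemma B.1 applies. ∎
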